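# Linear Discriminant Analysis with Cross-Entropy under Elliptical Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear discriminant analysis (LDA) can learn its precision matrix from the Gaussian likelihood or from the cross-entropy loss, and the latter is commonly recommended for non-Gaussian data. We examine this recommendation for equally likely classes that are translates of one elliptical density, strictly decreasing in the radius and with finite variance. Classical LDA is consistent throughout this model. We prove that, with three or more classes in two or more dimensions, global minimization of cross-entropy is consistent for all class means only when the density is Gaussian. The same holds for multinomial logistic regression. We then determine the worst large-sample error of cross-entropy LDA when its rank covers the span of the means. For $K$ classes and Gaussian scale mixtures, this error tends to exactly $1-2/K$ as the Bayes error vanishes. For multivariate $t$ noise with $\nu>2$ degrees of freedom, arbitrarily many means in $d\ge2$ dimensions, and Bayes error at most $\varepsilon$, it is of order $\min\{1,(d\varepsilon)^{\nu/(\nu+2)}\}$ and tends to one as $d\varepsilon\to\infty$.

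## 1 Introduction

Linear discriminant analysis (Fisher, 1936) assigns an observation to the nearest class mean in a Mahalanobis distance, provided the priors are equal. The distance is classically fitted by Gaussian likelihood. Discriminative fitting is less efficient for Gaussian classes (Efron, 1975), but it is widely regarded as safer when normality is in doubt (Press and Wilson, 1978; Hastie et al., 2009).

The LDA-GO method of Shen and Dong (2025) turns this view into an automatic rule. It keeps the LDA discriminant function, and switches from the likelihood to cross-entropy when the residual kurtosis is large or the signal is sparse. Its consistency theorem, however, assumes Gaussian classes. We ask how far that theorem extends toward the data for which the kurtosis rule was designed. Elliptical classes are the natural first extension: they include the $t_3$ setting of the LDA-GO simulations, and their Bayes rule is still an LDA rule.

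Our starting point is that the precision matrix plays two roles in the cross-entropy loss. It orients the decision boundaries, and it sets the confidence of the predicted probabilities. Under Gaussian noise one matrix is right for both roles. Under heavy tails, well-separated classes call for a smaller precision than nearby ones. The loss accommodates them by distorting the matrix, which rotates the boundaries between other classes. A two-class experiment cannot reveal this effect.

We show that the consistency theorem extends to no non-Gaussian noise law in our model once there are three classes in the plane. We also give matching upper and lower bounds on the worst limiting error, for Gaussian scale mixtures with a fixed number of classes and for $t_\nu$ noise, $\nu>2$, with any number of classes. For example, planar $t_3$ problems with Bayes error at most $\varepsilon$ have worst-case error of order $\varepsilon^{3/5}$. With enough dimensions and classes, the error can exceed 99% while that of classical LDA is below 1%. All results assume equal priors and concern global minimizers as the sample size grows.

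Section 2 gives the background, Section 3 describes two constructions, and Section 4 states the theorems. The appendix contains the proofs.

## 2 Background

### 2.1 Linear Discriminant Analysis

Let $Y$ be uniform on $\{1,\dots,K\}$, with $K\ge2$, and let

$$X=\mu_Y+\Sigma^{1/2}Z\in\mathbb R^p. \tag{1}$$

The means are distinct and $\Sigma\succ0$. The noise $Z$ is independent of $Y$, has a density $h(|z|)$ with $h$ strictly decreasing, and satisfies $v=EZ_1^2<\infty$. A *Gaussian scale mixture* has $Z=SG$, where $G$ is standard normal and $S>0$ is independent of $G$. The choice $S^2=\nu/\chi^2_\nu$ gives $t_\nu$ noise.

For $\Omega\succeq0$, the LDA scores are

$$\delta_k(x)=x^\top\Omega\mu_k-\tfrac12\mu_k^\top\Omega\mu_k ,$$

and the prediction is $\hat y=\arg\max_k\delta_k(X)$. Since $h$ is decreasing, every positive multiple of $\Sigma^{-1}$ attains the Bayes error $R^*$, as is well known. The pooled sample covariance converges to $v\Sigma$, so classical LDA is consistent throughout (1).

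### 2.2 Cross-Entropy Training

Write $P_k(x)=e^{\delta_k(x)}/\sum_j e^{\delta_j(x)}$. The population cross-entropy is

$$\mathcal L(\Omega)=-E\log P_Y(X).$$

The cross-entropy path of LDA-GO minimizes the empirical version over $\Omega=LL^\top$ with $L\in\mathbb R^{p\times d}$, using the sample means and adding the estimated log priors to the scores. Its feature standardization is an invertible reparametrization and does not change the globally optimal classifier.

Let $V$ be the span of the mean differences. We assume $d\ge\dim V$, so that none of the failures below is caused by insufficient rank.

### 2.3 Related Results

**Metric learning.** Mensink et al. (2013) introduced the same objective for nearest class mean classification. Shen and Dong (2025) give a consistency theorem for it under Gaussian classes. We determine whether that assumption can be relaxed within (1), and the cost of violating it.

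**Convex surrogate losses.** Minimizing a convex loss can produce a poor binary classifier (Long and Servedio, 2010; Ben-David et al., 2012). For well-behaved feature distributions, logistic regression has worst-case error $\sqrt{\mathrm{OPT}}$ up to logarithms, where $\mathrm{OPT}$ is the best halfspace error (Frei et al., 2021; Ji et al., 2022). Diakonikolas et al. (2020) give lower bounds for heavy-tailed features. These are the closest quantitative results, and we borrow from them the idea that rare distant points limit the size of the fitted weights. Their examples use noisy or adversarial labels. In model (1), the labels are uncorrupted, all classes share one symmetric noise law, and two-class problems have no excess error.

**Elliptical classes.** Adomaityte et al. (2023) derive high-dimensional asymptotics for convex losses on Gaussian scale mixtures, mainly with two classes. Zabolotnii (2026) shows, under regularity conditions, that the radial link of quadratic discriminant analysis is adequate only for Gaussian classes. That result concerns what a model can represent. Here the model contains the Bayes classifier, and the question is whether the loss selects it.

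## 3 Constructions

Both constructions have $\Sigma=I$ and use a *row* of $M$ means,

$$0,\ u,\ \dots,\ (M-1)u,\qquad u=\lambda e_1+\eta e_d,\qquad \lambda\ge1\ge\eta>0.$$

For large $\lambda$, the first coordinate separates these classes well, while the last coordinate does not. We add classes that force the loss to put little weight on the first coordinate.

### 3.1 Contaminated Gaussian Noise

Let $p=d=2$ and $K\ge3$. Take a row of $K-1$ means and one further mean at $-De_1$. The noise is $SG$, with $S=D$ with probability $D^{-1/2}$ and $S=1$ otherwise. We let $D$ grow with $\lambda$ and $\eta$ fixed.

### 3.2 Multivariate $t$ Noise

Let $q=d-1$. Following Gilbert (1952), take a maximal set $\mathcal C\subseteq\{-1,1\}^q$ with pairwise Hamming distances at least $q/4$. For $D\ge1$, call $D\mathcal C\times\{0\}\subset\mathbb R^d$ a *code block*.

Given a rational $m\in(0,1)$, list copies of the row and of the code block so that a fraction $m$ of all means lie in rows. Replace each block by its images, with multiplicity, under the group generated by coordinate sign changes and cyclic shifts of the first $q$ coordinates. Finally, translate the blocks far apart. The noise is $t_\nu$.

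### 3.3 Loss Selection

LDA-GO uses cross-entropy when the average absolute excess kurtosis exceeds 10, or when its sparsity ratio is below 0.1. The first construction has kurtosis asymptotic to $3D^{1/2}$, and the second meets the kurtosis condition for $2<\nu<4.6$. For other $\nu$, embedding the means in the first $d$ of $p>10d$ coordinates meets the sparsity condition, since the limiting ratio is at most $d/p$. In each case the method selects cross-entropy for all large samples.

## 4 Theoretical Analysis

We first identify the classifier to which cross-entropy training converges.

**Theorem 1 (Large-Sample Limit).** *Assume (1) and $d\ge\dim V$. Then $\mathcal L$ has a minimizer over $\Omega\succeq0$ of rank at most $d$, and all minimizers define the same classifier. Denote its error by $R_{\rm CE}$. If $\hat L_n$ minimizes the empirical cross-entropy over $\mathbb R^{p\times d}$ to within $o(1)$, then its classification error converges almost surely to $R_{\rm CE}$.*

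Let $R_{\rm LR}$ be the error of population multinomial logistic regression, which minimizes the same loss over all affine scores.

**Theorem 2 (Consistency Characterizes the Gaussian).** *Assume (1). If $K=2$, then $R_{\rm CE}=R^*$. For fixed $K\ge3$, $p\ge2$, $\Sigma$ and noise law, the following are equivalent:*

1. *$Z$ is Gaussian.*
2. *$R_{\rm CE}=R^*$ for every choice of means.*
3. *$R_{\rm LR}=R^*$ for every choice of means.*

*In statements 2 and 3 it suffices to consider means lying in a plane.*

Within (1), it is therefore the cross-entropy loss that needs the Gaussian assumption, while the Gaussian likelihood does not. The next two theorems measure how large the failure can be.

**Theorem 3 (Worst Error with $K$ Classes).** *Let $\mathcal E_K(\varepsilon)$ be the supremum of $R_{\rm CE}$ over all $K$-class models (1), in any dimension, with Gaussian scale mixture noise and $R^*\le\varepsilon$. For every $K\ge3$,*

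$$\lim_{\varepsilon\downarrow0}\mathcal E_K(\varepsilon)=1-\frac2K .$$

*The limit is approached by the planar construction of Section 3.1.*

On a nearly separable problem, cross-entropy thus guarantees twice the accuracy of random guessing, and no more. The noise law varies with the example in Theorem 3. We now fix the noise law and let the number of classes vary.

**Theorem 4 (Worst Error under $t$ Noise).** *Let $\nu>2$, $p\ge d\ge2$ and $0<\varepsilon\le1$. Let $\mathcal E_{\nu,d}(\varepsilon)$ be the supremum of $R_{\rm CE}$ over models (1) with $t_\nu$ noise, any number of classes, $\dim V\le d$ and $R^*\le\varepsilon$. There are constants $c,C>0$, depending only on $\nu$, such that*

$$c\min\{1,(d\varepsilon)^{\nu/(\nu+2)}\}\le\mathcal E_{\nu,d}(\varepsilon)\le C\min\{1,(d\varepsilon)^{\nu/(\nu+2)}\}.$$

*Moreover, for fixed $\nu$, $\mathcal E_{\nu,d}(\varepsilon)\to1$ as $d\varepsilon\to\infty$.*

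Hence the worst-case error vanishes exactly when $d\varepsilon\to0$. The number of classes in the lower bounds is exponential in $d$ and grows as $\varepsilon$ decreases.

## 5 Conclusion

We studied cross-entropy training of the LDA precision matrix in an elliptical model where classical LDA is consistent. With three or more classes in at least two dimensions, its consistency for all means characterizes Gaussian noise. We also obtained its exact worst limiting error for nearly separable scale mixtures, and the sharp order for $t$ noise. Large kurtosis alone is therefore not a sufficient reason to prefer cross-entropy.

Several questions remain. First, our theorems concern global minimizers, and early stopping may behave differently. Second, the lower bounds in Theorems 3 and 4 use the shared precision matrix, and we have not determined their analogues for logistic regression. Third, with unequal priors the Bayes rule is generally nonlinear, so the comparison requires a different benchmark.

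---

# APPENDIX

## A Proofs

An invertible affine change of coordinates preserves the family of LDA score differences and the rank of $\Omega$. We therefore take $\Sigma=I$. With $\Delta_{kj}=\mu_k-\mu_j$, we have $\mathcal L(\Omega)=E\ell_Y$, where

$$\ell_j=\log\sum_k\exp\left(\Delta_{kj}^\top\Omega Z-\tfrac12\Delta_{kj}^\top\Omega\Delta_{kj}\right).$$

In particular, $\min\mathcal L\le\mathcal L(0)=\log K$. Completing the square gives the upper bound below, and keeping only the terms $j$ and $k$ gives the last bound:

$$0\le\ell_j\le\log K+\tfrac12Z^\top\Omega Z,\qquad E\ell_j\ge|\Omega\Delta_{kj}|\,E\left(Z_1-\tfrac12|\Delta_{kj}|\right)_+ . \tag{2}$$

### A.1 Proof of Theorem 1

*Affine scores.* Translate so that $\mu_1=0$. Let $\Lambda(w,b)$ be the population cross-entropy of the scores $w_k^\top x+b_k$, normalized by $w_1=0$ and $b_1=0$. Log-sum-exp is strictly convex except along the all-ones direction, so $\Lambda$ is strictly convex. Also,

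$$K\Lambda(w,b)\ge E(w_k^\top Z+b_k)_++E\big(w_k^\top(\mu_k+Z)+b_k\big)_- \qquad (k\ge2).$$

The right side is continuous and homogeneous. It is positive for $(w_k,b_k)\ne0$, because $h>0$. Hence $\Lambda$ is coercive and has a unique minimizer.

Let $\Pi$ be the orthogonal projection onto $V$. Given $Y$ and $\Pi Z$, the remaining noise has mean zero. By Jensen's inequality, replacing every $w_k$ by $\Pi w_k$ strictly lowers $\Lambda$ unless all $w_k$ already lie in $V$.

*Population minimizer.* For LDA scores this replacement is $\Omega\mapsto\Pi\Omega\Pi$. It therefore suffices to consider operators on $V$. On these, $\mathcal L$ is strictly convex and, by (2), coercive. Let $\Omega_*$ be its unique minimizer. Working in $V$, the gradient is

$$\nabla\mathcal L=\tfrac12E\Big[ZZ^\top-\sum_kP_k(X)(X-\mu_k)(X-\mu_k)^\top\Big]. \tag{3}$$

Suppose $\Omega_*e=0$ for a unit vector $e\in V$. Reflecting $Z$ in $e^\perp$ then leaves each $P_k(X)$ unchanged, so

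$$e^\top\nabla\mathcal L\,e=-\tfrac12E\sum_kP_k(X)(e^\top\Delta_{kY})^2<0.$$

This contradicts minimality. Thus $\Omega_*\succ0$ on $V$, the gradient (3) vanishes at $\Omega_*$, and ties have probability zero.

*Convergence.* The empirical version of $\Lambda$ converges almost surely on a countable dense set. By convexity, it converges uniformly on compact sets. With $\hat\Omega=\hat L_n\hat L_n^\top$, the fitted parameters are

$$\hat w_k=\hat\Omega(\hat\mu_k-\hat\mu_1),\qquad \hat b_k=-\tfrac12\hat w_k^\top(\hat\mu_k+\hat\mu_1)+\log(\hat\pi_k/\hat\pi_1).$$

Since $\Omega_*$ has rank at most $d$, their empirical loss is at most $\mathcal L(\Omega_*)+o(1)$. They are therefore bounded, by convexity and the coercivity of $\Lambda$.

Any limit point satisfies $\Lambda(w,b)\le\mathcal L(\Omega_*)$ and $b_k=-w_k^\top\mu_k/2$, and the matrix $(\mu_j^\top w_k)_{j,k}$ is symmetric positive semidefinite. By symmetry, $\sum c_k\mu_k=0$ implies $\Pi\sum c_kw_k=0$. So $\mu_k\mapsto\Pi w_k$ defines a positive semidefinite operator on $V$. The Jensen step and uniqueness now force $w_k=\Omega_*\mu_k$. The scores converge, and the errors converge by dominated convergence. ∎

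### A.2 Auxiliary Results

From now on we work in $V$. The projected noise again satisfies the assumptions of (1), and a scale mixture keeps the same $S$.

*Stationarity.* Evaluate $P_k$ at $\Omega_*$, and define

$$\bar\mu(x)=\sum_kP_k(x)\mu_k,\qquad A=E\sum_kP_k(X)\Delta_{kY}\Delta_{kY}^\top.$$

Let $\tilde Z$ be independent of $Y$ with density $v^{-1}\int_{|z|}^\infty rh(r)\,dr$. This is the spherical form of the zero bias transformation of Goldstein and Reinert (1997). Fubini's theorem in each coordinate gives $E[Zf(Z)]=vE\nabla f(\tilde Z)$ for smooth $f$ with bounded gradient.

The Jacobian of $\bar\mu$ is $\sum_{j<k}P_jP_k\Delta_{jk}\Delta_{jk}^\top\Omega_*$. Setting (3) to zero and expanding $X-\mu_k=Z-\Delta_{kY}$ therefore yields

$$A=E\big[Z\bar\mu(X)^\top+\bar\mu(X)Z^\top\big]=v(\Omega_*H+H\Omega_*), \tag{4}$$

where $H=\sum_{j<k}E[(P_jP_k)(\mu_Y+\tilde Z)]\,\Delta_{jk}\Delta_{jk}^\top\succ0$.

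**Lemma 1 (Distant Blocks).** *Let $\mathcal B_1,\dots,\mathcal B_J\subset\mathbb R^d$ be finite sets whose within-block differences jointly span $\mathbb R^d$. Let $x_1,\dots,x_J$ be distinct, and take the means $\bigcup_i(\mathcal B_i+Tx_i)$. As $T\to\infty$, $\Omega_*$ converges to the unique minimizer over $\Omega\succeq0$ of*

$$F=\sum_i\frac{|\mathcal B_i|}K\,\mathcal L_{\mathcal B_i},$$

*where $\mathcal L_{\mathcal B_i}$ is the loss of block $i$ alone. The Bayes error converges to the same weighted average of the block Bayes errors.*

*Proof.* The function $F$ is continuous, strictly convex and coercive. The full loss $\mathcal L_T$ is at least $F$, since it includes more competing classes. For $\Omega\succ0$, dominated convergence and (2) give $\mathcal L_T(\Omega)\to F(\Omega)$. Thus $\limsup F(\Omega_*)\le\inf_{\Omega\succ0}F=\min F$, which proves the first claim. The second holds because the probability that the nearest mean lies in another block tends to zero. ∎

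**Lemma 2 (Error of a Row).** *If $\Omega u\ne0$, the average error over a row of $M$ classes is at least*

$$\Big(1-\frac1M\Big)P\Big(|Z_1|>\frac{u^\top\Omega u}{2|\Omega u|}\Big),$$

*whatever other classes are present.*

*Proof.* A class loses to a given neighbor with probability $P(Z_1>u^\top\Omega u/(2|\Omega u|))$. There are $2(M-1)$ ordered pairs of neighbors, and the two events belonging to one class are disjoint. ∎

### A.3 Proof of Theorem 2

If $K=2$, then $\Omega_*$ is a positive scalar on the line $V$, which gives the Bayes rule. If $Z$ is Gaussian, then $\Omega=I/v$ gives the true posterior, which minimizes cross-entropy over all scores. It remains to assume statement 2 or 3 for planar means and show that $Z$ is Gaussian. Rescale so that $v=1$.

*Reduction to triangles.* Take planar means with no three on a line and no four on a circle. Affine scores $s_k$ that attain $R^*$ must reproduce the Voronoi cells, because $h$ is strictly decreasing. For adjacent cells, $s_j-s_k$ then vanishes on the common face, so

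$$s_j(x)-s_k(x)=\tfrac12\omega_{jk}\big(|x-\mu_k|^2-|x-\mu_j|^2\big),\qquad\omega_{jk}\ge0.$$

Summing around a Delaunay triangle shows that its three coefficients are equal. These triangles are connected through shared edges, so the scores are LDA scores with a scalar matrix. Under either statement, it follows that $\Omega_*$ is scalar.

Given any nondegenerate triangle, add $K-3$ singleton blocks as in Lemma 1. For almost every choice of offsets, the means are in general position for all integers $T\ge1$. Letting $T\to\infty$ shows that the three-class minimizer is scalar for every such triangle, say $\omega I$.

The three matrices $\Delta_{jk}\Delta_{jk}^\top$ are linearly independent. Comparing their coefficients in (4) gives, for each pair,

$$E\big[P_k(\mu_j+Z)+P_j(\mu_k+Z)\big]=2\omega\sum_{y=1}^3E(P_jP_k)(\mu_y+\tilde Z). \tag{5}$$

*Collapsing one side.* Fix $t>0$, take $\mu_1=te_1$ and $\mu_2=-\mu_3=\eta e_2$, and let $\eta\to0$. By (2), $\omega$ stays bounded. Along a subsequence it converges to some $\omega_t$, and (5) passes to the limit. The limiting probabilities depend only on the first coordinate $x$:

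$$P_1(x)=\frac{e^s}{2+e^s},\qquad P_2(x)=P_3(x)=\frac1{2+e^s},\qquad s=\omega_tt(x-t/2).$$

Write $U=Z_1$ and $\tilde U=\tilde Z_1$, both symmetric. We have $P_2\le1/2$ everywhere and $P_2\ge1/3$ on $(-\infty,0]$. For the pair $(2,3)$, the left side of (5) thus lies in $[1/3,1]$ and the sum on the right lies in $[1/9,3/4]$. Hence

$$2/9\le\omega_t\le9/2\qquad\text{for all }t>0. \tag{6}$$

*Finite moments.* Since $P_1'=2\omega_ttP_1P_2$, equation (5) for the pair $(1,2)$ reads

$$tE[P_1(U)+P_2(t+U)]=2E[UP_1(U)]+E[UP_1(t+U)].$$

Use $P_1=1-2P_2$ and the symmetry of $U$. With $W=U-t/2$, we obtain

$$E[Wg(\omega_ttW)]=0,\qquad g(s)=\frac{e^s}{2+e^s}+\frac1{2+e^{-s}}.$$

Here $g(s)\ge2/3$ for $s\ge0$, and $g(s)\le\frac32e^s$ for $s<0$. Using $xe^{-x}\le e^{-x/2}$ and splitting at $U=t/4$ gives

$$\frac t3P(U>t)\le\frac32E\big[|W|e^{-\omega_tt|W|};W<0\big]\le\frac3{2\omega_tt}\Big(P(U>t/4)+e^{-\omega_tt^2/8}\Big).$$

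By (6), $P(U>t)\le21t^{-2}\{P(U>t/4)+e^{-t^2/36}\}$. A tail bound $O(t^{-i})$ therefore implies $O(t^{-i-2})$, so all moments of $U$ are finite.

*The first non-Gaussian moment.* Suppose $U$ is not standard normal. The normal law is determined by its moments, so there is a least $r$ with

$$\gamma=EU^{r+2}-EG_1^{r+2}\ne0,$$

and $r\ge2$. Since $E\tilde U^i=EU^{i+2}/(i+1)$, the moments of $\tilde U$ are Gaussian below order $r$ and differ by $\gamma/(r+1)$ at order $r$.

Let $C_{jk}(\omega,t)$ be the left side minus the right side of the collapsed equation (5), at a general $\omega\in[2/9,9/2]$. Let $C^G_{jk}$ be the same expression with $U$ and $\tilde U$ standard normal. The Gaussian case gives $C^G_{jk}(1,t)=0$. Direct differentiation gives $\partial_\omega C^G_{jk}=-2/3+O(t)$ as $t\to0$, uniformly in $\omega$.

Put $F_{12}(s)=e^s/(2+e^s)^2$ and $F_{23}(s)=1/(2+e^s)^2$. Every integrand in (5) is a function of $s$ with bounded derivatives of all orders. Expanding to order $r$ in the noise variable and comparing with $C^G_{jk}$ gives

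$$C_{jk}(\omega,t)=(1-\omega)\Big(\frac23+O(t)\Big)-\frac{6\gamma\,\omega^{r+1}}{(r+1)!}F^{(r)}_{jk}(0)\,t^r+O(t^{r+1}).$$

Both $C_{12}$ and $C_{23}$ vanish at $\omega_t$. It follows that $\omega_t\to1$ and that, for both pairs,

$$\frac{1-\omega_t}{t^r}\to\frac{9\gamma F_{jk}^{(r)}(0)}{(r+1)!}.$$

Consequently $f^{(r)}(0)=0$, where $f(s)=F_{12}(s)-F_{23}(s)=(e^s-1)/(e^s+2)^2$.

*A parity obstruction.* Write $f^{(i)}(s)=Q_i(e^s)/(e^s+2)^{i+2}$. The $Q_i$ are integer polynomials, with

$$Q_1(x)=4x-x^2,\qquad Q_{i+1}(x)=x(x+2)Q_i'(x)-(i+2)xQ_i(x).$$

By induction, $Q_i(x)\equiv x^{i+1}\pmod 2$ for all $i\ge1$. Thus $Q_r(1)$ is odd and $f^{(r)}(0)\ne0$, a contradiction. So $U$ is Gaussian, and by spherical symmetry so is $Z$. ∎

### A.4 Proof of Theorem 3

Write $\Omega=\Omega_*$. The constants $c,C$ depend only on $K$. The first three steps prove the lower bound, using Section 3.1 with $D\to\infty$. The last three prove the upper bound.

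*Small weight on the first coordinate.* Split $\mathcal L(\Omega)=\mathcal L_1+\mathcal L_D$ into the contributions of $S=1$ and $S=D$. Applying (2) to the noise $DG$ gives

$$\mathcal L_D\ge cD^{1/2}\max\{|\Omega u|,\ D|\Omega e_1|\}. \tag{7}$$

Since $\mathcal L(\Omega)\le\log K$, we get $\Omega u\to0$. On the event $S=1$, the score differences within the row then vanish. Hence $\mathcal L_1\ge\ell_0-o(1)$, where $\ell_0=\frac{K-1}K\log(K-1)$.

On the other hand, $z^\top\Delta-|\Delta|^2/2\le|z|^2-|\Delta|^2/4$ and $v\le2D^{3/2}$. With $a=D^{-7/4}$,

$$\mathcal L(\Omega)\le\mathcal L(aI)\le2av+\frac1K\sum_j\log\sum_ke^{-a|\Delta_{kj}|^2/4}\to\ell_0.$$

Therefore $\mathcal L_D\to0$, and (7) gives $v|\Omega e_1|\to0$.

*A lower bound on the trace.* Let $B=\sum_{j<k}\Delta_{jk}\Delta_{jk}^\top$, so that $H\preceq B/4$. The positive numbers $\Delta_{jk}^\top B^{-1}\Delta_{jk}$ are invariant under invertible linear maps of the means. Mapping $(De_1,u)$ to $(e_1,e_2)$ shows that they depend only on $j,k,K$. By (4),

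$$2v\operatorname{tr}\Omega=\operatorname{tr}(H^{-1}A)\ge4\operatorname{tr}(B^{-1}A)\ge cE[1-P_Y(X)].$$

Because $\Omega u\to0$, the last expectation has lower limit at least $(K-2)/K>0$.

*The limiting rule.* The two preceding steps give $\Omega/\operatorname{tr}\Omega\to e_2e_2^\top$. Lemma 2 then shows that

$$\liminf R_{\rm CE}\ge(1-2/K)P(|G_1|>\eta/2).$$

Meanwhile $R^*\le D^{-1/2}+P(|G|\ge\lambda/2)$. Taking $\lambda$ large and $\eta$ small proves $\mathcal E_K(\varepsilon)\ge1-2/K$ for every $\varepsilon>0$.

*Errors across a partition.* Now consider any scale mixture model with $R_{\rm CE}\ge1-2/K+\gamma$, where $\gamma>0$. Set

$$D=\max_{j,k}|\Delta_{jk}|,\qquad W=\max_{j,k}|\Omega\Delta_{jk}|,\qquad\rho=\max_{j,k}\Delta_{jk}^\top\Omega\Delta_{jk}.$$

Partition the classes into two nonempty groups. Fix $z$, and let $j$ maximize $z^\top\Omega\mu_j$ within one group. At the point $\mu_j+z$, class $j$ beats every other member of its group. So this point is either classified correctly or assigned to the other group.

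Each group supplies one such class for every $z$. Since the accuracy is at most $2/K-\gamma$, the prediction crosses the partition with probability at least $\gamma$.

In any Euclidean norm, $K$ points can be split into two groups whose distance is at least $1/K$ times the diameter: project onto a diameter and cut at the largest gap. Apply this in the standard norm, using $P_{\hat y}\ge1/K$, and in the norm defined by $\Omega$, using a union bound. We obtain

$$\operatorname{tr}A\ge\frac{\gamma D^2}{K^3},\qquad\gamma\le KP\Big(Z_1\ge\frac\rho{2K^2W}\Big). \tag{8}$$

*A lower bound on $\rho/W$.* Using $E[\mu_Y^\top\Omega Z]=0$ and the symmetry of $Z$,

$$\log K\ge\mathcal L(\Omega)\ge E\log\sum_ke^{\mu_k^\top\Omega Z}-\frac\rho2=\frac12E\log\sum_{j,k}\cosh(\Delta_{jk}^\top\Omega Z)-\frac\rho2 .$$

Hence $E\log\{1+2K^{-2}(\cosh(WZ_1)-1)\}\le\rho$. The logarithm is at least $c\psi(W|Z_1|)$, where $\psi(x)=\min(x,x^2)$. Since $\dim V<K$, we also have $\psi(W|Z|)\le K\sum_i\psi(W|Z_i|)$. Therefore $E\psi(W|Z|)\le C\rho$.

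The range of $\bar\mu$ has diameter at most $D$, and its Jacobian has norm at most $DW$. By (4),

$$\operatorname{tr}A=2E\big[Z^\top\{\bar\mu(\mu_Y+Z)-\bar\mu(\mu_Y)\}\big]\le\frac{2D}WE\psi(W|Z|)\le\frac{CD\rho}W .$$

The first part of (8) now gives $\rho/W\ge c\gamma D$. The second part then gives $P(Z_1\ge c\gamma D)\ge\gamma/K$.

*Comparison with the Bayes error.* Every class has a competitor within distance $D$, so $R^*\ge P(SG_1>D/2)$. If $R^*\to0$ along a sequence of such models with $\gamma$ fixed, then $S/D\to0$ in probability. This contradicts $P(SG_1\ge c\gamma D)\ge\gamma/K$. ∎

### A.5 Proof of Theorem 4

Constants depend only on $\nu$ unless indicated. The first two steps after the tail bounds prove the upper bound, and the rest analyze Section 3.2.

*Tail bounds.* The density of $S$ is proportional to $s^{-\nu-1}e^{-\nu/(2s^2)}$. Thus $P(S>s)\le Cs^{-\nu}$ for $s>0$, while $P(S>s)$ and $P(Z_1>s)$ are at least $cs^{-\nu}$ for $s\ge1$. Also, the law of $2Z$ is at most $2^\nu$ times the law of $Z$.

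In any dimension $q$, Jensen's inequality gives $E(|G|/\sqrt q)^\nu\le E|G_1|^\nu$. Conditioning on $G$ and then integrating the tail, we get

$$P(|Z|>s\sqrt q)\le Cs^{-\nu},\qquad E\big[|Z|^2;|Z|>s\sqrt q\big]\le Cqs^{2-\nu}. \tag{9}$$

*Large gaps.* Let $y^*$ index the mean nearest to $X$, and let $g$ be the gap between the two smallest values of $|X-\mu_k|^2$. The trace of (3) gives $E\sum_kP_k(X)|X-\mu_k|^2=E|Z|^2$. Subtracting $E|X-\mu_{y^*}|^2$ yields

$$E[(1-P_{y^*}(X))g]\le E\big[|Z|^2;y^*\ne Y\big]\le Cd\varepsilon^{1-2/\nu}.$$

The last step uses $P(y^*\ne Y)\le\varepsilon$ and (9) with $s=\varepsilon^{-1/\nu}$. If $\hat y\ne y^*$, then $P_{y^*}\le1/2$. Therefore

$$P(\hat y\ne y^*,\ g>t)\le Cd\varepsilon^{1-2/\nu}/t.$$

*Small gaps.* Let $t\ge1$, and let $\varepsilon_j$ be the Bayes error of class $j$. On the event $\{y^*=Y=j,\ g\le t\}$, some $k\ne j$ has $2Z^\top\Delta_{kj}\ge|\Delta_{kj}|^2-t$.

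If $\min_{k\ne j}|\Delta_{kj}|^2\ge2t$, this implies that the Bayes rule misclassifies $\mu_j+2Z$, up to a null set. That has probability at most $2^\nu\varepsilon_j$. Otherwise $\varepsilon_j\ge P(Z_1>\sqrt t)\ge ct^{-\nu/2}$. In both cases the probability of the event given $Y=j$ is at most $Ct^{\nu/2}\varepsilon_j$. Altogether,

$$R_{\rm CE}\le\varepsilon+C\varepsilon t^{\nu/2}+Cd\varepsilon^{1-2/\nu}/t .$$

The choice $t=(d\varepsilon^{-2/\nu})^{2/(\nu+2)}\ge1$ proves the upper bound.

*Reduction to two parameters.* Apply Lemma 1 to the construction of Section 3.2. The images of $u$ span $\mathbb R^d$, and the limiting loss is invariant under the group. Its unique minimizer is therefore $\operatorname{diag}(aI_q,b)$, where $(a,b)$ minimizes

$$F(a,b)=(1-m)F_{\rm code}(a)+mF_{\rm row}(a,b)$$

over $[0,\infty)^2$. Distances within a code block lie between $D\sqrt q$ and $2D\sqrt q$. By (9), for some $C_0\ge1$,

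$$\lim_{T\to\infty}R^*\le C_0(D^{-\nu}+m\lambda^{-\nu}). \tag{10}$$

*Loss of a code block.* By maximality of $\mathcal C$, every sign vector is within Hamming distance $q/4$ of a codeword. Choose such a codeword for $\operatorname{sign}(G)$. The signs and magnitudes of $G$ are independent, so

$$E\max_{x\in\mathcal C}G^\top x\ge\sqrt{2/\pi}\,\frac q2\ge\frac q3.$$

Given $S\ge9D$, the nonnegative variable $\max_k(Z^\top\Delta_{kY}-|\Delta_{kY}|^2/2)$ thus has mean at least $3D^2q-2D^2q$. Hence

$$F_{\rm code}(a)\ge c\,aqD^{2-\nu}. \tag{11}$$

For $z\in\mathbb R^q$ and $|\Delta|\ge D\sqrt q$, we have

$$z^\top\Delta-\tfrac12|\Delta|^2\le|z|^2\,\mathbf 1\{|z|>D\sqrt q/4\}-\tfrac14D^2q.$$

Together with (9) and $|\mathcal C|\le2^q$, this gives, whenever $a'D^2\ge8$,

$$F_{\rm code}(a')\le Ca'qD^{2-\nu}+2^qe^{-a'D^2q/4}\le Ca'qD^{2-\nu}+e^{-a'D^2/8}. \tag{12}$$

*Loss of a row.* Completing the square gives $F_{\rm row}(a',0)\le\log M+a'v/2$. Put $\alpha=a\lambda^2$ and $\beta=a\lambda\le\alpha$. With $J$ uniform on $\{0,\dots,M-1\}$,

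$$F_{\rm row}=E\log\sum_{k=0}^{M-1}\exp\Big\{(k-J)(\beta Z_1+b\eta Z_d)-\tfrac12(k-J)^2(\alpha+b\eta^2)\Big\}.$$

As a function of $(\alpha,\beta,b)$, this does not depend on $d$ or $\lambda$. Its derivative in $b$ is jointly continuous. At $b=0$, symmetry in $Z_d$ shows that the derivative equals $-\frac12\eta^2E\sum_kP_k\,(k-J)^2<0$.

By compactness, for every $\alpha_0$ there is $b_0=b_0(\alpha_0,M,\eta,\nu)>0$ such that the minimizer of $F$ has $b\ge b_0$ whenever it has $\alpha\le\alpha_0$. Lemmas 1 and 2 then give

$$\liminf_{T\to\infty}R_{\rm CE}\ge m\Big(1-\frac1M\Big)P\Big(|Z_1|>\frac\eta2+\frac\alpha{2b_0\eta}\Big). \tag{13}$$

*The matching rate.* Take $M=2$, $\eta=1$ and $m\le1/2$, and define

$$D^\nu=qm^{-1-2/\nu},\qquad\lambda=Dm^{1/\nu}\ge1.$$

Then $qD^{2-\nu}=m\lambda^2$. Comparing the minimizer with $(8/\lambda^2,0)$, by (11) and (12),

$$c\,m\alpha\le F(a,b)\le F(8/\lambda^2,0)\le Cm+e^{-m^{-2/\nu}}\le C'm .$$

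So $\alpha$ is bounded by a constant, and the right side of (13) is at least $cm$.

The right side of (10) equals $2C_0m^{(\nu+2)/\nu}/q$. It is at most $\varepsilon/2$ for a rational $m$ comparable to a small constant times $\min\{1,(q\varepsilon)^{\nu/(\nu+2)}\}$. Since $q\ge d/2$, a sufficiently large finite $T$ proves the lower bound.

*Error tending to one.* Fix $M\ge2$ and $\eta\in(0,1]$, and take

$$m=1-1/M,\qquad D^\nu=q,\qquad\lambda^\nu=3C_0/\varepsilon.$$

Once $q\varepsilon\ge3C_0$, the right side of (10) is at most $2\varepsilon/3$. Comparing the minimizer with $(8/D^2,0)$ gives $c\,aD^2/M\le C+\log M$. Therefore

$$\alpha\le C_M\lambda^2/D^2=C_M\big(3C_0/(q\varepsilon)\big)^{2/\nu}\to0\qquad\text{as }d\varepsilon\to\infty.$$

By (13) with $\alpha_0=1$,

$$\liminf_{d\varepsilon\to\infty}\mathcal E_{\nu,d}(\varepsilon)\ge(1-1/M)^2P(|Z_1|>\eta/2).$$

Letting $M\to\infty$ and $\eta\to0$ completes the proof. ∎
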